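# Accelerated Margin Maximization at Every Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, Nesterov-accelerated mirror descent with normalized gradients maximizes the margin at rate $\mathcal O(\log n/T^2)$. The existing analysis views the method as a two-player game and needs a step size small enough to keep one player stable. We ask what happens when the step size is too large, and show that acceleration survives. On every separable dataset, the Euclidean method has margin gap $\mathcal O(1/T^2)$ at every step size, with one constant for all step sizes bounded away from zero. This includes the infinite-step limit, where the player is unregularized and generally never settles. The same holds for general norms under a local curvature condition, which admits $\ell_q$-norms with $q>2$. The constant must depend on the data: once the step size exceeds an absolute constant, the worst-case rate over datasets of polynomial size is $\Theta(1/T)$. Our main tool is an amortized stability inequality, which replaces the round-by-round cancellation of regrets.

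## 1 Introduction

When a linear classifier is trained on separable data with an exponentially tailed loss, the optimizer decides which separator is found. Gradient descent finds the $\ell_2$-maximal margin classifier (Soudry et al., 2018). Steepest descent and mirror descent find its analogues in other norms (Gunasekar et al., 2018; Sun et al., 2022). The speed of this *implicit bias* varies widely. Normalized gradient descent closes the margin gap at rate $\mathcal O(\log n/T)$, where $n$ is the number of examples (Ji and Telgarsky, 2021). Momentum improves this to $\widetilde{\mathcal O}(1/T^2)$ (Ji et al., 2021; Wang et al., 2022).

Wang, Hu, Gentile, Muthukumar and Abernethy (2023), henceforth WHGMA, extended the accelerated rate to every norm for which $\frac12\|\cdot\|^2$ is $\lambda$-strongly convex. They rewrite the optimizer as a game between a $w$-player, who picks classifiers, and a $p$-player, who picks distributions on the data. In round $t$ the step size is $ct$ divided by the current loss, and the same constant $c$ is the learning rate of the $p$-player. They take $c=\lambda/4$, so that this player's regret is absorbed by the negative regret of its opponent.

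WHGMA also study methods whose $p$-player has an unbounded learning rate. For those they obtain $\mathcal O(1/T)$, or a bound with leading term $\mathcal V_T/T^2$, where $\mathcal V_T=\sum_{t=2}^T\|p_t-p_{t-1}\|_1^2$. Together, these results suggest that a $1/T^2$ rate requires a stable $p$-player. We therefore ask:

> *Does the accelerated method still accelerate when its step size is too large for the $p$-player to be stable?*

### 1.1 Main results and techniques

We leave the accelerated method of WHGMA unchanged, except that $c$ may be any number in $(0,\infty]$. At $c=\infty$ it becomes a perceptron with Nesterov momentum, which updates on a worst-classified example.

- **Acceleration at every step size (Theorem 2).** On every separable dataset, the $\ell_2$-margin gap is at most $C/T^2$. One constant $C$ serves all $c\in[c_0,\infty]$ and all tie-breaking rules. We assume nothing about general position, the span of the support vectors, or strict complementarity.
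- **General norms (Theorem 2).** The same holds for any strictly convex norm whose dual is smooth and curved at the optimum. This covers $\ell_q$ for every $q\in(1,\infty)$ when the maximal margin classifier has no zero coordinate. For $q>2$, the analysis of WHGMA does not apply at any step size.
- **Stability is not needed (Theorem 3).** At $c=\infty$, apart from a trivial case, the path length $\mathcal V_T$ is linear in $T$ and the exponent $2$ is exact.
- **The worst case does deteriorate (Theorem 4).** Above an absolute constant step size, the worst-case rate over datasets with $n=\mathrm{poly}(T)$ and constant margin is $\Theta(1/T)$.

| Step size | Worst case over datasets | Each fixed dataset |
|---|---|---|
| $c=1/4$ | $\mathcal O(\log n/T^2)$ (WHGMA) | $\mathcal O(1/T^2)$ (WHGMA) |
| $c\ge c_1$, an absolute constant | $\Theta(1/T)$ (Theorem 4) | $\mathcal O(1/T^2)$ (Theorem 2) |
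| any $c\in(0,\infty]$ | $\mathcal O\big(\frac1T+\frac{\log n}{cT^2}\big)$ (Theorem 4) | $\mathcal O(1/T^2)$ (Theorem 2) |

*Table 1: $\ell_2$-margin maximization rates of the accelerated method, at constant margin.*

To our knowledge, no rate better than $1/T$ was known for this method at large $c$.

The margin gap is essentially an energy divided by $T^2$. For large $c$, each round can add a constant to this energy, and Theorem 4 shows that the additions can pile up for arbitrarily long. We prove that on a fixed dataset they cannot pile up forever. At high energy, the $p$-player spends most of its time on small sets of examples whose forces cannot balance. An induction over subsets of the data shows that such stretches lose energy on average, however violently the player oscillates.

### 1.2 Additional Related Work

For gradient descent without momentum, Wu et al. (2023) established the implicit bias at any constant step size, and Wu et al. (2024) showed that large steps can speed up the decay of the loss. Tyurin (2025) related the infinite-step limit to the perceptron. Feng and Paudice (2026) treat adversarial training, where they also find a gap between fixed-dataset and uniform guarantees. The implicit bias rates in this literature are logarithmic. A different algorithm, based on norm rescaling, maximizes the $\ell_2$-margin exponentially fast under conditions on the data (Wang, Min and Wu, 2023). Our subject is the behavior of the standard accelerated method, and we do not claim that it is the fastest algorithm on a fixed dataset.

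Fast rates from optimism usually need a bounded learning rate (Rakhlin and Sridharan, 2013). The closest exception is due to Lazarsfeld et al. (2025), who prove constant regret for optimistic fictitious play in $2\times2$ zero-sum games by bounding an energy. Our game differs from theirs because the $w$-player's payoff is curved, and our result holds in all dimensions. Our induction, which separates periods that use every strategy from periods that omit one, is modeled on Robinson's (1951) analysis of fictitious play.

Theorem 1 can be read as a second-order counterpart of the perceptron cycling theorem (Block and Levin, 1970). The first-order theorem underlies fast rates for herding and related Frank–Wolfe methods; see Bach et al. (2012) and Harks (2026). With two examples and $c=\infty$, our model recursion is the double-loop $\Sigma\Delta$ modulator with constant input, whose stability is classical (Hein and Zakhor, 1993). Finally, Theorem 4 exhibits the kind of error accumulation that Devolder et al. (2014) identified for accelerated methods. Its hard instance is a chain in the tradition of Nemirovski and Yudin (1983).

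## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for a norm on $\mathbb R^d$, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for a Euclidean norm. Let $\Phi=\frac12\|\cdot\|^2$, with conjugate $\Phi^*=\frac12\|\cdot\|_*^2$. The Bregman divergence of $f$ is $D_f(x,x')=f(x)-f(x')-\nabla f(x')^\top(x-x')$. The simplex on an index set $J$ is $\Delta_J$, and $E(p)=\sum_ip_i\log p_i$. We put $S_t=t(t+1)/2$ and $1/\infty=0$.

**Basic setting.** Given examples $(x^{(i)},y^{(i)})\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, let $a_i=y^{(i)}x^{(i)}$, and let $A$ be the matrix with rows $a_i^\top$. The empirical risk and the normalized margin are
$$L(w)=\frac1n\sum_{i=1}^n e^{-a_i^\top w},\qquad \widetilde\gamma(w)=\frac{\min_i a_i^\top w}{\|w\|}.$$

**Assumption 1.** We have $\|a_i\|_*\le1$ for all $i$, and $\gamma:=\max_{w\neq0}\widetilde\gamma(w)>0$.

Let $\theta^*$ minimize $\|\cdot\|_*$ over $\mathcal P=\mathrm{conv}\{a_1,\dots,a_n\}$. By the minimax theorem, $\|\theta^*\|_*=\gamma$.

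**Assumption 2.** The norm $\|\cdot\|$ is strictly convex, so that $\Phi^*$ is continuously differentiable. Near $\theta^*$, the function $\Phi^*$ has a Lipschitz Hessian, and $H:=\nabla^2\Phi^*(\theta^*)$ is positive definite.

Put $w^*=\nabla\Phi^*(\theta^*)$. Then $\|w^*\|=\gamma$ and $\theta^{*\top}w^*=\gamma^2$. Optimality of $\theta^*$ gives $(a_i-\theta^*)^\top w^*\ge0$ for all $i$. Hence $w^*/\gamma$ is the maximal margin classifier.

Assumption 2 always holds for $\ell_2$. For $\ell_q$ with $q\in(1,\infty)$, it holds whenever $w^*$ has no zero coordinate. Indeed, $\theta^*$ then has none either, so $\nabla\Phi$ and $\nabla\Phi^*$ are smooth and mutually inverse near $w^*$ and $\theta^*$.

## 3 An Amortized Stability Inequality

This section studies a model recursion, which the accelerated method will turn out to follow up to small errors. Fix $c_0>0$ and a finite family $(b_i)_{i\in I}$ in a Euclidean space $V$, with $|b_i|\le B$. Let $c\in[c_0,\infty]$. Constants may depend on the family and on $c_0$, but never on $c$.

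For nonempty $J\subseteq I$, $Y\in V$ and $p\in\Delta_J$, write $b(p)=\sum_ip_ib_i$ and
$$F_J(Y)=\max_{p\in\Delta_J}\Big\{-\langle b(p),Y\rangle-\frac{E(p)}c\Big\},\qquad \Gamma_J(Y,p)=F_J(Y)+\langle b(p),Y\rangle+\frac{E(p)}c\ \ge0 .$$
We call $p$ a *response* to $Y$ on $J$ if $\Gamma_J(Y,p)=0$. In that case, for every $Y'$,
$$F_J(Y)-F_J(Y')=-\langle b(p),Y-Y'\rangle-\Gamma_J(Y',p).\tag{1}$$

**Definition 1.** A *$J$-run of length $N$* consists of points $Y_0,\dots,Y_{N+1}$ and responses $p_t$ to $Y_t$ on $J$, for $0\le t\le N$. Put $h_t=b(p_t)$. For $1\le t\le N$, the *error* $e_t$ and the *gain* $r_t$ are defined by
$$Y_{t+1}-2Y_t+Y_{t-1}=2h_t-h_{t-1}+e_t,$$
$$r_t=\chi_t-\Gamma_t,\qquad \chi_t=\tfrac12|h_t|^2-\langle h_t,h_{t-1}\rangle,\qquad \Gamma_t=\Gamma_J(Y_{t-1},p_t).$$
The run is *$\delta$-accurate* if all $|e_t|\le\delta$. Its *velocity* is $U_t=Y_{t+1}-Y_t-h_t$, and its *energy* is $\Psi_t=F_J(Y_t)+\frac12|U_t|^2$.

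Note that $r_t\le|\chi_t|\le\frac32B^2$. We have $U_t=U_{t-1}+h_t+e_t$ and $Y_t-Y_{t-1}=U_{t-1}+h_{t-1}$. Together with (1), these give
$$\Psi_t-\Psi_{t-1}=r_t+\langle e_t,U_t\rangle-\tfrac12|e_t|^2.\tag{2}$$

For $c\le1/B^2$, Pinsker's inequality gives $\Gamma_t\ge\frac12|h_t-h_{t-1}|^2\ge\chi_t$, so no gain is positive. This is the usual stability argument, and it fails for large $c$. The next theorem says that it remains valid over windows of a fixed length, up to a bounded term that telescopes.

**Theorem 1.** *Suppose that $0$ is interior to $\mathrm{conv}\{b_i:i\in I\}$ in $V$. There are constants $N,Z,C$ such that every $I$-run of length $N$ satisfies*
$$\sum_{t=1}^Nr_t\le\overline\Psi_N-\overline\Psi_0-\mathbf 1[\Psi_N>Z]+C\sum_{t=1}^N|e_t|,\qquad\text{where }\overline\Psi_t=\min\{\Psi_t,Z\}\in[0,Z].$$

### 3.1 Proof of Theorem 1

Given a threshold $\rho\in(0,1)$, call an index $i$ *heavy* at time $t$ if $p_{t,i}>\rho$. Put $\Lambda=\log(1/\rho)/c_0$.

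**Lemma 1.** *Let $p$ be a response to $Y$ on $J$.*

*(a) We have $0\le F_J(Y)-\max_{j\in J}\langle -b_j,Y\rangle\le(\log|J|)/c$. If $p_i>\rho$, then $F_J(Y)\le\langle-b_i,Y\rangle+\Lambda$.*

*(b) Let $J'\subseteq J$ be nonempty, and let $m=p(J\setminus J')$. Let $p'$ be $p$ conditioned on $J'$, or any response on $J'$ if $m=1$. Then $p'$ is a response to $Y$ on $J'$, and $|b(p)-b(p')|\le2Bm$. For all $Y'$,*
$$\Gamma_J(Y',p)\ge(1-m)\,\Gamma_{J'}(Y',p').$$
*If $m\le\frac12$, then $F_J(Y)\le F_{J'}(Y)+(\log2)/c_0$.*

*Proof.* For finite $c$ we have $F_J(Y)=\frac1c\log\sum_{j\in J}e^{-c\langle b_j,Y\rangle}$. The unique response is $\pi_i(Y)=e^{-c(\langle b_i,Y\rangle+F_J(Y))}$, and $\Gamma_J(Y',p)=\frac1c\mathrm{KL}(p\,\|\,\pi(Y'))$. The displayed inequality follows from the chain rule for relative entropy. The other claims are immediate from the formulas.

For $c=\infty$, the responses are the distributions supported on the minimizers of $\langle b_j,Y\rangle$. Also $\Gamma_J(Y',p)=\sum_ip_i\big(\langle b_i,Y'\rangle-\min_{j\in J}\langle b_j,Y'\rangle\big)$. All claims follow directly. $\square$

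**Lemma 2 (Pruning).** *Suppose that a $\delta$-accurate $J$-run has $p_t(J\setminus J')\le m<1$ at all times. Conditioning each $p_t$ on $J'$ gives a $(\delta+6Bm)$-accurate $J'$-run. Its gains $r'_t$ satisfy $r_t\le(1-m)r_t'+8B^2m$.*

*Proof.* Each $h_t$ moves by at most $2Bm$. Hence $e_t$ moves by at most $6Bm$, and $\chi_t$ by at most $6B^2m$. By Lemma 1(b),
$$r_t\le\chi_t'+6B^2m-(1-m)\Gamma_t'=(1-m)r_t'+m\chi_t'+6B^2m.\qquad\square$$

**Lemma 3 (Recurrence).** *Consider a $1$-accurate run of length $N$, a time $s$, and indices $i,j$. Suppose that each of $i,j$ is heavy at some time $\le s$ and at some time $>s$. Then $|\langle b_i-b_j,Y_t\rangle|\le R$ for $0\le t\le N+1$, where $R$ depends only on $N,\rho,B,c_0$.*

*Proof.* The sequence $f_t=\langle b_i-b_j,Y_t\rangle$ has second differences bounded by $G=2B(3B+1)$. By Lemma 1(a), $f_t\le\Lambda$ when $i$ is heavy, and $f_t\ge-\Lambda$ when $j$ is heavy.

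Going from an early heavy time of $i$ to a late heavy time of $j$, some first difference of $f$ is at least $-2\Lambda$. Symmetrically, some first difference is at most $2\Lambda$. So all first differences are bounded in absolute value by $2\Lambda+GN$. Therefore $|f_t|\le\Lambda+(N+1)(2\Lambda+GN)$. $\square$

Put $\mu_J=\frac12\mathrm{dist}\big(0,\mathrm{conv}\{b_j:j\in J\}\big)^2$. The next lemma is the core of the argument.

**Lemma 4 (Dissipation).** *For every nonempty $J\subseteq I$ and $\varepsilon>0$, there are $N_0$ and $\delta\in(0,1]$ such that every $\delta$-accurate $J$-run of length at least $N_0$ has average gain at most $\varepsilon-\mu_J$.*

*Proof.* Put $\tilde r_t=r_t+\mu_J\le2B^2$. We use induction on $|J|$. If $|J|=1$, then $\tilde r_t=0$.

Let $|J|\ge2$. It suffices to find one length $N$ and one $\delta$ for which $\sum_{t=1}^N\tilde r_t\le4\varepsilon N$ always holds. Indeed, a much longer run splits into runs of length $N$ and fewer than $N$ leftover steps. Its average of $\tilde r_t$ is then at most $5\varepsilon$, and $\varepsilon$ is arbitrary.

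*Blocks.* By induction, choose a length $K$ and an accuracy $\delta_0$ that work for $\varepsilon$ and all the sets $J\setminus\{j\}$. Choose $\rho\in(0,1)$ with $6B\rho\le\delta_0/2$ and $9B^2\rho\le\varepsilon$. We will take $\delta\le\delta_0/2$.

Cut the run into consecutive runs of length $K$, called *blocks*. The $k$-th block has responses at times $(k-1)K,\dots,kK$, so non-adjacent blocks have disjoint sets of response times. A block is *full* if every index of $J$ is heavy at one of these times.

Suppose that some $j$ is never heavy in a block. We prune it and use $\mu_{J\setminus\{j\}}\ge\mu_J$. The block's average gain is then at most
$$(1-\rho)(\varepsilon-\mu_J)+8B^2\rho\le2\varepsilon-\mu_J.$$

*Groups.* Collect the blocks into *groups* of $M\ge4B^2/\varepsilon$ consecutive blocks. A group is *recurrent* if it contains at least three full blocks. On any other group, the average of $\tilde r_t$ is at most $2\varepsilon+4B^2/M\le3\varepsilon$.

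Let $P$ be the orthogonal projection onto $\mathrm{span}\{b_i-b_j:i,j\in J\}$. For $i\in J$ we have $b_i=Pb_i+b_\perp$, with $b_\perp$ independent of $i$. The points $PY_t$ and the same responses $p_t$ form a run for the family $(Pb_i)$. This projected run has errors $Pe_t$, velocities $PU_t$, and the same $\Gamma_t$. Its gains are therefore
$$r^P_t=r_t+\tfrac12|b_\perp|^2.$$

A recurrent group contains two non-adjacent full blocks. Lemma 3, applied to the group, bounds every $\langle b_i-b_j,Y_t\rangle$ and hence bounds $PY_t$. So there is a constant $R_1$, *independent of $N$ and $\delta$*, such that throughout every recurrent group
$$|PU_t|\le R_1,\qquad |\Psi^P_t|\le R_1,$$
where $\Psi^P$ is the energy of the projected run.

*The whole run.* Choose a multiple $N$ of $MK$ with $(2R_1+1)(1+B)\le\varepsilon N$. Then choose $\delta\le\delta_0/2$ with
$$\delta N\big(R_1+(B+1)N+1\big)\le1.$$
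If no group is recurrent, we are done. Otherwise, let $s$ be the start of the first recurrent group and $s'$ the end of the last. Steps outside $(s,s']$ contribute at most $3\varepsilon N$ to $\sum\tilde r_t$.

On $(s,s']$ we have $|PU_t|\le R_1+(B+1)N$. Applying (2) to the projected run, and summing $PU_t-PU_{t-1}=Ph_t+Pe_t$, we get
$$\sum_{s<t\le s'}r_t^P\le2R_1+1,\qquad \Big|\sum_{s<t\le s'}Ph_t\Big|\le2R_1+1.$$
The mean $\bar h$ of these $h_t$ lies in $\mathrm{conv}\{b_j:j\in J\}$. Hence
$$2\mu_J\le|b_\perp|^2+|P\bar h|^2\le|b_\perp|^2+\frac{B(2R_1+1)}{s'-s}.$$
It follows that
$$\sum_{s<t\le s'}\tilde r_t=\sum_{s<t\le s'}r_t^P+(s'-s)\big(\mu_J-\tfrac12|b_\perp|^2\big)\le(2R_1+1)(1+B)\le\varepsilon N.\qquad\square$$

*Proof of Theorem 1.* By the hypothesis, there is $\nu>0$ with
$$F_I(Y)\ge\max_{i\in I}\langle-b_i,Y\rangle\ge\nu|Y|\quad\text{for all }Y\in V.\tag{3}$$
In particular, $\Psi_t\ge0$.

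Let $\mu>0$ be a lower bound for all the nonzero numbers $\mu_J$. Take $K$ and $\delta_0$ from Lemma 4, valid for $\varepsilon=\mu/4$ and all $J$. Choose $\rho$ so that $m=|I|\rho$ satisfies
$$m\le\tfrac13,\qquad 6Bm\le\delta_0/2,\qquad 8B^2m\le\mu/4.$$
Put $\delta=\delta_0/2$ and $Q=2^{|I|+1}$. Let $N=MK$, where $M$ is so large that $\frac32B^2QK-(M-Q)K\mu/4\le-1$.

We claim that there is $Z$ such that *every $\delta$-accurate run of length $N$ has $\sum_tr_t\le-1$ or $\Psi_N\le Z$.*

Cut the run into blocks of length $K$. The *type* of a block is the set $J$ of indices that are heavy at some time in it. This set is nonempty, and the mass outside it is always at most $m$. If $\mu_J>0$, then Lemmas 2 and 4 bound the block's average gain by
$$-\tfrac34(1-m)\mu+\tfrac14\mu\le-\tfrac14\mu.$$
So if at most $Q$ blocks have $\mu_J=0$, then $\sum_tr_t\le-1$.

Otherwise, three blocks share a type $J$ with $\mu_J=0$, and two of them are non-adjacent. Lemma 3 gives $|\langle b_i-b_j,Y_t\rangle|\le R$ for all $i,j\in J$ and all $t$. Since $0$ is a convex combination of $(b_j)_{j\in J}$, we get $|\langle b_i,Y_t\rangle|\le R$ for $i\in J$.

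Fix $i\in J$. It is heavy at two distinct times. At both, Lemma 1(a) and (3) give $\nu|Y_t|\le R+\Lambda$. The second differences of $Y_t$ are bounded by $3B+1$, so all of $Y_0,\dots,Y_{N+1}$ are bounded by a constant. The same is then true of $\Psi_N$, which proves the claim.

Three cases remain.

- If the run is $\delta$-accurate and $\Psi_N>Z$, then $\sum_tr_t\le-1$ and $\overline\Psi_N=Z\ge\overline\Psi_0$.
- If it is $\delta$-accurate and $\Psi_N\le Z$, then $|U_t|\le\sqrt{2Z}+(B+1)N$ for all $t$. Summing (2) gives $\sum_tr_t\le\Psi_N-\Psi_0+C\sum_t|e_t|$. Here $\Psi_N=\overline\Psi_N$ and $\Psi_0\ge\overline\Psi_0$.
- If it is not $\delta$-accurate, the theorem holds once $C\delta\ge\frac32B^2N+Z+1$. $\square$

## 4 Implicit Bias of Accelerated Methods with Large Step Sizes

### 4.1 Acceleration on Every Dataset

Algorithm 1 is Algorithm 4 of WHGMA with the parameter $c$ left free. We have rescaled the iterates so that $c$ appears as the step size.

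> **Algorithm 1: Accelerated mirror descent with step size $c$**
>
> *Optimization form* ($c<\infty$). Start from $v_0=\sigma_0=\hat v_1=0$. For $t\ge1$:
> $$\sigma_t=\sigma_{t-1}-\frac{ct}{L(\hat v_t)}\nabla L(\hat v_t),\quad z_t=\nabla\Phi^*(\sigma_t),\quad v_t=v_{t-1}+\frac{2z_t}{t+1},\quad \hat v_{t+1}=v_t+\frac{2z_t}{t}.$$
>
> *Game form* ($c\le\infty$). Start from $w_0=\widetilde w_0=0$. For $t\ge1$:
>
> - $p$-player: $p_t\in\arg\min_{p\in\Delta_{[n]}}\{p^\top Au_t+E(p)/c\}$, where $u_t=\widetilde w_{t-1}+tw_{t-1}$.
> - $w$-player: $w_t=\nabla\Phi^*(\theta_t)$, where $\theta_t=\frac1{S_t}\sum_{j\le t}jA^\top p_j$.
> - Output: $\widetilde w_t=\widetilde w_{t-1}+tw_t$.

At $c=\infty$, the $p$-player runs optimistic follow-the-leader and may break ties arbitrarily.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For finite $c$, the two forms of Algorithm 1 are equivalent, in that $v_T=c\,\widetilde w_T$. For every $c_0>0$ there are $C$ and $T_0$, depending only on the data, the norm and $c_0$, such that for all $c\in[c_0,\infty]$ and $T\ge T_0$,*
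$$\widetilde\gamma(\widetilde w_T)\ge\gamma-\frac C{T^2},\qquad \Big\|\frac{\widetilde w_T}{\|\widetilde w_T\|}-\frac{w^*}\gamma\Big\|\le\frac CT .$$

One might suspect that the $p$-player settles after a transient, so that the usual analysis takes over. The next result rules out that explanation.

**Theorem 3.** *In the setting of Theorem 2, let $c=\infty$ and let every $p_t$ be a vertex of the simplex. If $\theta^*\notin\{a_1,\dots,a_n\}$, then*
$$\liminf_{T\to\infty}\frac{\mathcal V_T}T>0,\qquad \limsup_{T\to\infty}T^2\big(\gamma-\widetilde\gamma(\widetilde w_T)\big)>0 .$$

### 4.2 The Worst Case over Datasets

Our proof gives no useful estimate of the constant in Theorem 2. For large $c$, it cannot be of the form $\mathrm{poly}(\log n,1/\gamma)$.

**Theorem 4.** *Let $\|\cdot\|$ be the $\ell_2$-norm. There are absolute constants $C,c_1,\kappa>0$ such that the following hold for every $T\ge2$.*

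*(a) Under Assumption 1, for every $c\in(0,\infty]$,*
$$\gamma-\widetilde\gamma(\widetilde w_T)\le\frac C\gamma\Big(\frac1T+\frac{\log n}{cT^2}\Big).$$

*(b) There is a dataset satisfying Assumption 1, with $\gamma\ge1/\sqrt2$, $d=T+2$ and $n\le CT^4$, on which $\gamma-\widetilde\gamma(\widetilde w_T)\ge\kappa/T$ for every $c\in[c_1,\infty)$.*

Part (a) is routine, and we include it to show that (b) is tight. Part (b) shows that the uniform guarantee of WHGMA does require a bounded step size.

## 5 Proofs of the algorithmic equivalence and rates

### 5.1 Proof of Theorem 2

The vector $-\nabla L(v)/L(v)$ equals $A^\top p$, where $p_i\propto e^{-a_i^\top v}$. The map $\nabla\Phi^*$ is positively homogeneous. By induction,
$$\hat v_t=cu_t,\qquad \sigma_t=cS_t\theta_t,\qquad z_t=cS_tw_t,\qquad v_t=c\,\widetilde w_t.$$
This is the equivalence.

Below, $C$ and $\kappa$ denote positive constants that may change from line to line. These constants, those hidden in $\mathcal O(\cdot)$, and all thresholds for "large $t$" depend only on the data, the norm and $c_0$.

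**Step 1: an energy identity.** Put
$$b_i=a_i-\theta^*,\quad g_t=b(p_t),\quad \zeta_t=\theta_t-\theta^*,\quad \phi(\zeta)=\Phi^*(\theta^*+\zeta)-\Phi^*(\theta^*).$$
Then $w_t=\nabla\phi(\zeta_t)$ and $S_t\zeta_t=\sum_{j\le t}jg_j$. For $t\ge2$,
$$\zeta_t-\zeta_{t-1}=\frac{2(g_t-\zeta_{t-1})}{t+1},\qquad u_t-u_{t-1}=tw_{t-1}+(t-1)(w_{t-1}-w_{t-2}).\tag{4}$$

Let $F$ and $\Gamma$ be the functions of Section 3 for the whole family $(b_i)_{i\in[n]}$, with the standard inner product. Then $p_t$ is a response to $u_t$. Also $F\ge0$, because $0\in\mathrm{conv}\{b_i\}$. Define
$$W_t=S_t\phi(\zeta_t)+F(u_t).$$
Both terms are nonnegative. Expand $\phi(\zeta_t)$ around $\zeta_{t-1}$, and use $\phi(\zeta)-\nabla\phi(\zeta)^\top\zeta=-D_\phi(0,\zeta)$. This gives
$$S_t\phi(\zeta_t)-S_{t-1}\phi(\zeta_{t-1})=t\,g_t^\top w_{t-1}-tD_\phi(0,\zeta_{t-1})+S_tD_\phi(\zeta_t,\zeta_{t-1}).$$
Adding (1) and using (4), we obtain for $t\ge3$
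$$W_t-W_{t-1}=-tD_\phi(0,\zeta_{t-1})+S_tD_\phi(\zeta_t,\zeta_{t-1})-(t-1)g_t^\top(w_{t-1}-w_{t-2})-\Gamma(u_{t-1},p_t).\tag{5}$$

**Step 2: crude bounds.** For $\zeta\in\mathcal P-\theta^*$, let $f(s)=\phi(s\zeta)$. The function $f$ is convex, and $f'(0)=\zeta^\top w^*\ge0$. By Assumption 2, $f''\ge\kappa|\zeta|^2$ on a fixed interval $[0,s_0]$. We have $\phi(\zeta)=\int_0^1f'(s)\,ds$ and $D_\phi(0,\zeta)=\int_0^1(f'(1)-f'(s))\,ds$. Hence
$$\phi(\zeta)\ge\kappa|\zeta|^2,\qquad D_\phi(0,\zeta)\ge\kappa|\zeta|^2.\tag{6}$$

Let $\omega$ be a modulus of continuity of $\nabla\phi$ on $\mathcal P-\theta^*$. By (4) and (5), $W_t-W_{t-1}\le Ct\,\omega(C/t)$. Since $W_1,W_2\le C$, we get $W_t=o(t^2)$. By (6), $\zeta_t\to0$, uniformly in $c$ and in the tie-breaking.

So for large $t$ the iterates lie in a ball where $\phi$ has a bounded, Lipschitz Hessian. There, (5) gives $W_t-W_{t-1}\le C$. Therefore
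$$W_t\le Ct,\qquad |w_t-w^*|\le C/\sqrt t,\qquad |u_t-S_tw^*|\le Ct^{3/2}.\tag{7}$$

If $b_i^\top w^*>0$, then $b_i^\top u_t\ge\kappa t^2$ for large $t$. As $F\ge0$, this implies $p_{t,i}\le e^{-c_0\kappa t^2}$. Hence $S_t\zeta_t^\top w^*=\sum_{j\le t}jg_j^\top w^*\le C$. For large $t$ we conclude that
$$\kappa t^2|\zeta_t|^2\le S_t\phi(\zeta_t)\le C+Ct^2|\zeta_t|^2.\tag{8}$$

**Step 3: the algorithm produces a run.** Consider the smallest face of the polytope $\mathcal P-\theta^*$ that contains $0$. Let $I$ be the set of $i$ for which $b_i$ lies in this face, and let $V=\mathrm{span}\{b_i:i\in I\}$. Then $0$ is interior to $\mathrm{conv}\{b_i:i\in I\}$ in $V$. Also $w^*\perp V$, because the hyperplane orthogonal to $w^*$ supports the polytope at $0$.

Faces of polytopes are exposed. So there is $\xi$ with $b_i^\top\xi=0$ for $i\in I$ and $b_i^\top\xi\ge1$ for $i\notin I$. Writing $m_t=\sum_{i\notin I}p_{t,i}$, we get
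$$\sum_{t\le T}t\,m_t\le S_T\,\zeta_T^\top\xi\le CT\sqrt{W_T}.\tag{9}$$

Give $V$ the inner product $\langle x,x'\rangle_V=2x^\top Hx'$. Define the linear map $\Pi:\mathbb R^d\to V$ by requiring $\langle x,\Pi u\rangle_V=x^\top u$ for all $x\in V$. Then $\Pi w^*=0$, and $\Pi(2Hh)=h$ for $h\in V$.

Put $Y_t=\Pi u_t$, and obtain $p_t'$ by restricting $p_t$ to $I$ as in Lemma 1(b). Since $\langle b_i,Y_t\rangle_V=b_i^\top u_t$ for $i\in I$, every stretch of the sequence $(Y_t,p_t')$ is an $I$-run in $V$. We use the symbols $h_t,e_t,\chi_t,\Gamma_t,r_t,\Psi_t$ for these runs. By Lemma 1(b),
$$|g_t-h_t|\le Cm_t,\qquad \Gamma(u_{t-1},p_t)\ge(1-m_t)\Gamma_t.$$

Put $\eta_t=m_t+|\zeta_{t-1}|+1/t$. For large $t$, (4) and the Lipschitz continuity of the Hessian give
$$t(w_t-w_{t-1})=2Hh_t+\mathcal O(\eta_t),\qquad S_tD_\phi(\zeta_t,\zeta_{t-1})=h_t^\top Hh_t+\mathcal O(\eta_t).\tag{10}$$
Again by (4),
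$$u_{t+1}-2u_t+u_{t-1}=w_t+2t(w_t-w_{t-1})-(t-1)(w_{t-1}-w_{t-2}).$$
Apply $\Pi$, and note that $\Pi w_t=\Pi(w_t-w^*)=\mathcal O(\eta_t)$. This shows that $e_t=\mathcal O(\eta_t+\eta_{t-1})$. Inserting (6) and (10) into (5) gives
$$W_t-W_{t-1}+\kappa t|\zeta_{t-1}|^2\le\chi_t-(1-m_t)\Gamma_t+C(\eta_t+\eta_{t-1}).$$

Take $N$ and $Z$ from Theorem 1, and sum this inequality over a window $s-N<t\le s$. Let $m\le1$ be the largest $m_t$ in the window. Then
$$\sum_t\big(\chi_t-(1-m_t)\Gamma_t\big)\le(1-m)\sum_tr_t+Cm.$$
The right side of Theorem 1 is at least $-Z-1$, so multiplying it by $1-m$ raises it by at most $(Z+1)m$. For large $s$ we conclude that
$$W_s-W_{s-N}+\kappa\sum_{t=s-N+1}^st|\zeta_{t-1}|^2+\mathbf 1[\Psi_s>Z]\le\overline\Psi_s-\overline\Psi_{s-N}+C\sum_{t=s-N}^s\eta_t.\tag{11}$$

**Step 4: the energy is bounded.** By (7), it is enough to bound $W:=W_T$ for large $T$ such that $W_T=\max_{t\le T}W_t\ge1$. Fix such a $T$.

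By (8), $|\zeta_{t-1}|\le C\sqrt W/T$ for $T/2\le t\le T$. Together with (9), this gives
$$\sum_{T/2\le t\le T}\eta_t\le C\sqrt W.\tag{12}$$
Call the times $T,T-N,T-2N,\dots$ that are at least $T/2$ *checkpoints*. Summing (11) from any checkpoint $s$ up to $T$ gives
$$W-W_s+\kappa\sum_{t=s+1}^Tt|\zeta_{t-1}|^2+\#\{\text{checkpoints }s'>s:\Psi_{s'}>Z\}\le C\sqrt W.\tag{13}$$

First apply (13) at the earliest checkpoint, where $W-W_s\ge0$. Combined with (12), it shows that the quantities
$$s|\zeta_s|^2+m_s+\mathbf 1[\Psi_s>Z]$$
have sum at most $C\sqrt W$ over all checkpoints other than the first and the last. There are at least $T/(4N)$ such checkpoints. Since $W\le CT$ and $T$ is large, one of them satisfies
$$s|\zeta_s|^2+m_s+\mathbf 1[\Psi_s>Z]\le C\sqrt W/T\le\tfrac12 .$$

At this checkpoint, $\Psi_s\le Z$ and $m_s\le\frac12$. So Lemma 1(b) gives $F(u_s)\le Z+(\log2)/c_0$. By (8), $S_s\phi(\zeta_s)\le C\sqrt W$. Thus $W_s\le C\sqrt W$.

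Now apply (13) at this same checkpoint. It yields $W\le C\sqrt W$, that is, $W\le C$. We have proved that
$$W_t\le C,\qquad |\zeta_t|\le C/t,\qquad |w_t-w^*|\le C/t\qquad\text{for all }t\ge1.\tag{14}$$

**Step 5: from energy to margin.** Let $\bar w=\widetilde w_T/S_T$. By (14), $|\bar w-w^*|\le C/T$. For large $T$, this gives the directional bound and also $\|\widetilde w_T\|\ge\gamma S_T/2$. Next, write
$$\|\widetilde w_T\|\big(\gamma-\widetilde\gamma(\widetilde w_T)\big)=S_T\big(\gamma\|\bar w\|-\theta^{*\top}\bar w\big)+\max_i(-b_i^\top\widetilde w_T).\tag{15}$$
The vector $\widetilde w_T-u_T=T(w_T-w_{T-1})$ is bounded. So the last term is at most $F(u_T)+C\le C$.

For the first term, Young's inequality and conjugacy give
$$0\le\gamma\|\bar w\|-\theta^{*\top}\bar w\le\Phi(\bar w)+\Phi^*(\theta^*)-\theta^{*\top}\bar w=\sup_{\zeta\in\mathbb R^d}\big\{\zeta^\top(\bar w-w^*)-D_\phi(\zeta,0)\big\}.\tag{16}$$
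By Assumption 2 and convexity, $D_\phi(\zeta,0)\ge\kappa\min\{|\zeta|^2,|\zeta|\}$ on $\mathbb R^d$. For large $T$, the supremum is therefore at most $C|\bar w-w^*|^2\le C/T^2$. So the right side of (15) is bounded by a constant. Dividing by $\|\widetilde w_T\|$ completes the proof. $\square$

### 5.2 Proof of Theorem 3

By hypothesis, every $b_i$ is nonzero. By (14), $|S_t\zeta_t|\le Ct$.

Suppose that the same vertex is played in $\ell$ consecutive rounds within $[T/2,T]$. Then $S_t\zeta_t=\sum_{j\le t}jg_j$ moves by at least $\frac12\ell T\min_i|b_i|$, so $\ell\le C$. Each change of vertex adds $4$ to $\mathcal V_T$. This proves the first claim.

By (9) and (14), $m_t=0$ for infinitely many $t$. For such $t$, the vector $h_t$ is one of the $b_i$, and (10) gives
$$\Pi(\widetilde w_t-2\widetilde w_{t-1}+\widetilde w_{t-2})=\Pi\big(w_{t-1}+t(w_t-w_{t-1})\big)=h_t+\mathcal O(1/t).$$
If $t$ is large, it follows that $|\Pi\widetilde w_s|\ge\kappa$ for some $s\in\{t-2,t-1,t\}$. By (3), the last term of (15) is then at least a positive constant at time $s$. The first term is nonnegative, and $\|\widetilde w_s\|\le S_s$. This proves the second claim. $\square$

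### 5.3 Proof of Theorem 4

**Part (a).** Here $w_t=\theta_t$ and $D_\phi(\zeta,\zeta')=\frac12|\zeta-\zeta'|^2$. So (5) gives
$$W_t-W_{t-1}\le-\tfrac t2|\zeta_{t-1}|^2+C$$
with an absolute constant $C$. Also $W_2\le C+(\log n)/c$. Summing shows that both $W_T$ and $\sum_{t\le T}t|\zeta_t|^2$ are at most $C(T+(\log n)/c)$.

The last term of (15) is at most $W_T+C$. By (16) and Jensen's inequality, the first term is at most
$$\tfrac12S_T|\bar w-w^*|^2\le\tfrac12\sum_{t\le T}t|\zeta_t|^2.$$
Finally, $\bar w\in\mathcal P$, so $\|\widetilde w_T\|\ge\gamma S_T$. This proves (a).

**Part (b).** We build a chain of examples in which round $t$ concentrates on the $t$-th example and leaves the next one badly classified.

*The data.* Fix $\tau=768^{-2}$, $\beta=\tau^2/4$ and $\delta=\beta/600$. For $i,l\in[T+1]$, let
$$k(i,l)=\frac{\min\{i,l\}}{\max\{i,l\}^2}.$$
The symmetric matrix $k$ is nonnegative with row sums at most $2$. So $\mathrm{Id}-\beta k$ is positive semidefinite, with diagonal entries at most $1$. Let $\xi_1,\dots,\xi_{T+1}\in\mathbb R^{T+1}$ have this Gram matrix, and put $a_i=(1,\xi_i)/\sqrt2$.

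The dataset contains $n_i$ copies of $a_i$, where
$$n_1=\lceil2(T+1)^4/\delta\rceil,\qquad n_i=\lceil(T+1)^4/i^4\rceil\quad(i\ge2).$$
Thus $n\le CT^4$. The first coordinate direction shows that $\gamma\ge1/\sqrt2$.

Let $P_{t,i}$ be the total mass that $p_t$ gives to the copies of $a_i$. We claim that, for $c\ge c_1$ and $t\le T$,
$$P_{t,i}\le\delta|i-t|^{-4}\quad\text{for all }i\ne t.\tag{17}$$
Note that (17) implies $P_{t,t}\ge\frac12$. It holds at $t=1$, since $P_{1,i}\le n_i/n_1\le\delta i^{-4}$ for $i\ge2$. Let $t\ge2$, and assume (17) at all earlier times.

*Accumulated weights.* Unrolling Algorithm 1 gives $u_t=\sum_{j<t}\alpha_jA^\top p_j$, where
$$\alpha_j=2j\sum_{l=j+1}^{t}\frac1l+\frac{2j}{t-1},\qquad \sum_{j<t}\alpha_j=S_t.$$
These coefficients satisfy
$$\frac{2j(t-j)}t\le\alpha_j\le4\min\{t-j,\sqrt{jt}\}.\tag{18}$$
Put
$$\Omega_l=\sum_{j<t}\alpha_jP_{j,l},\qquad \psi_i=\sum_lk(i,l)\Omega_l,\qquad s_i=\Omega_i-\beta\psi_i.$$
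Then $a_i^\top u_t=\frac12(S_t+s_i)$, and so
$$P_{t,i}\le\frac{n_i}{n_t}\,e^{-c(s_i-s_t)/2}.\tag{19}$$

From (18) and the induction hypothesis we get
$$\Omega_i\ge\frac{i(t-i)}t\quad(i<t),\qquad \sum_{l\ge t}\Omega_l\le4\delta\sum_{j\ge1}j\sum_{l\ge j}l^{-4}\le6\delta,\tag{20}$$
$$\psi_t\ge\psi^-:=\sum_{l<t}\frac{l\,\Omega_l}{t^2}\ge\sum_{l<t}\frac{l^2(t-l)}{t^3}=\frac{t^2-1}{12t}\ge\frac t{16}.\tag{21}$$

*Later examples.* Let $i>t$, and put $x=t(i-t)/i\ge\frac12$. Since $k\le1$, we have $\psi_i\le(t/i)^2\psi^-+6\delta$. Therefore
$$s_i-s_t\ge-6\delta+\beta\Big(\Big(1-\frac ti\Big)\frac t{16}-6\delta\Big)\ge\frac{\beta x}{16}-9\delta\ge\frac{\beta x}{32}.$$
Also $n_i/n_t\le2(t/i)^4$. So (19) gives
$$(i-t)^4P_{t,i}\le2x^4e^{-c\beta x/64}.\tag{22}$$

*Earlier examples.* Let $i<t$, and put $x=t-i\ge1$. We show that $s_i-s_t\ge\beta x/64$, in two cases.

Suppose first that $i>\tau t$. As a function of a real variable $y$, the kernel $k(y,l)$ is continuous, and its derivative is bounded in absolute value by $2/y^2$ for $y\ne l$. Hence
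$$\psi_i-\psi_t\le2\Big(\frac1i-\frac1t\Big)S_t\le\frac{2x}\tau.$$
By (20),
$$s_i-s_t\ge\tau x-6\delta-\frac{2\beta x}\tau=\frac{\tau x}2-6\delta\ge\frac{\beta x}{64}.$$

Suppose next that $i\le\tau t$. By (17), (18) and the inequality $j\le l(1+|j-l|)$, we have $\Omega_l\le8\sqrt{tl}$ for every $l$. Hence
$$\psi_i\le8\sqrt t\Big(\sum_{l\le i}\frac{l^{3/2}}{i^2}+i\sum_{l>i}l^{-3/2}\Big)\le24\sqrt{it}\le\frac t{32}.$$
By (20) and (21), $s_i-s_t\ge\beta t/32-6\delta\ge\beta x/64$.

In both cases, $t/i\le2x$, so $n_i/n_t\le(3/\delta)(t/i)^4\le48x^4/\delta$. Then (19) gives
$$(t-i)^4P_{t,i}\le(48/\delta)\,x^8e^{-c\beta x/128}.\tag{23}$$

Choose the absolute constant $c_1$ so that the right sides of (22) and (23) are at most $\delta$ for all $x\ge\frac12$ and $c\ge c_1$. This proves (17).

*The margin.* Take $t=T+1$. Then $\widetilde w_T=\sum_{j<t}\alpha_j'A^\top p_j$, where $\alpha_j'=2j\sum_{l=j+1}^t1/l$. These coefficients sum to $S_T$ and also obey (18). So (20) and (21) hold for the quantities defined from them, and
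$$a_t^\top\widetilde w_T\le\frac12\Big(S_T+6\delta-\frac{\beta t}{16}\Big)\le\frac12\Big(S_T-\frac{\beta t}{32}\Big)=\frac{S_T}2\Big(1-\frac\beta{16T}\Big).$$
The first coordinate gives $\|\widetilde w_T\|\ge S_T/\sqrt2$. Therefore
$$\widetilde\gamma(\widetilde w_T)\le\frac1{\sqrt2}\Big(1-\frac\beta{16T}\Big)\le\gamma-\frac{\beta}{16\sqrt2\,T}.\qquad\square$$

## 6 Future directions

The constant in Theorem 2 comes from an induction over subsets of the data and is very large. Theorem 4 only shows that it must grow at least linearly with the dimension in the worst case, so its true size is open. We have also not located the exact step size at which the uniform $\mathcal O(\log n/T^2)$ bound fails. Finally, our proof uses the curvature in Assumption 2. We do not know whether acceleration survives every step size for $\ell_q$-norms with $q\ne2$ when the maximal margin classifier has zero coordinates.
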